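# Efficient Learning of Shared ReLU Features under Any Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint regularization finds a few features that serve many tasks, provided that these features appear in a given list. We consider $m$ tasks that share $s$ unknown rectified linear units (ReLUs) on $R^d$, and thus form a two-layer network. For a single task this learning problem is cryptographically hard. For several tasks, the known polynomial-time algorithms need Gaussian, symmetric or similarly restricted inputs. We show that if the tasks are diverse, no assumption on the input distribution is needed. When the task weights have rank $s$, the network can be learned online from adversarial inputs, in polynomial time and with $\tilde O(sd+m^2)$ mistakes. For noisy or binary labels we give a projected gradient method that learns the shared features in polynomial time from two labels per example.

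## 1. Introduction

Sharing features between tasks is a long-standing way of learning from limited data (Caruana, 1997). When the candidate features are listed explicitly, a good shared subset can be found by convex optimization. One arranges the parameters in a matrix $W$, with a row for each feature and a column for each task, and bounds $\|W\|_{1,\infty}=\sum_a\max_k|W_{a,k}|$. Quattoni et al. (2009) made this approach scale by giving a fast projection onto the $l_{1,\infty}$ ball, and applied it to image annotation.

The approach is limited by its list of features. If the list consists of all functions $\max(0,v\cdot x)$, then a jointly sparse model is a two-layer network with few hidden units. The regularized problem is still convex, but finding the next feature to add is intractable (Bach, 2017). For one task the obstacle applies to every algorithm: if local pseudorandom generators with polynomial stretch exist, networks with $\omega(1)$ hidden units cannot be learned in polynomial time under arbitrary distributions (Daniely & Vardi, 2021).

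The statistical theory of shared representations rests on *task diversity*, which for linear tasks means that $W$ has full row rank (Tripuraneni et al., 2020; Du et al., 2021). For nonlinear features, that theory assumes that the training problem can be solved. In this paper we show that diversity also removes the computational obstacle. We prove two results.

1. With exact real labels, every two-layer ReLU network whose matrix $W$ has full row rank can be learned online in polynomial time (Theorem 1). The inputs and the hidden weights are arbitrary, and $s$ may exceed $d$. The mistake bound is logarithmic in the accuracy and in the conditioning of $W$. It is nearly optimal when $m=s\le d/2$.
2. With noisy or binary labels, a projected gradient method learns the features in polynomial time under any input distribution (Theorem 2). In particular it learns classifiers with Gaussian weights, as in the synthetic experiments of Quattoni et al., when the shared features are unknown ReLUs.

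The main difficulty is that the labels show the hidden units in an unknown basis, which the data need not determine. Our algorithms never look for this basis. A unit $h=\max(0,t)$ is the larger root of $h(h-t)=0$. In any basis this equation is linear in the products of labels and inputs, so it can be learned. A semidefinite constraint then ensures that no unit is overestimated, after which it is enough to get the units right on average.

## 2. Previous Work

For explicit features, the $l_{1,\infty}$ projection can now be computed in linear time (arXiv:2612.41356). Bairaktari et al. (2023) learn large-margin halfspaces that share a few coordinates, under any distribution.

The closest results concern two-layer networks with vector outputs. Bakshi et al. (2019) recover the weights in polynomial time for Gaussian inputs. Ge et al. (2019) do so for symmetric inputs, assuming full-rank layers and a non-degeneracy condition on the moments. They find the units by linearizing a quadratic moment identity, which is a precursor of the equation we use. Collins et al. (2024) analyze multi-task gradient descent for uniform Boolean inputs. Kernel methods allow any distribution, but take time exponential in the weight norm over the accuracy (Goel et al., 2017). To our knowledge, no distribution-free polynomial-time algorithm was known for full-rank networks.

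Several of our tools are borrowed. The semidefinite relaxation of a ReLU was used by Raghunathan et al. (2018) to certify a *known* network. Section 4 uses a standard determinant argument (Abbasi-Yadkori et al., 2011), and learns a linear objective by cutting planes as in Gollapudi et al. (2021). The stationarity condition of Section 5 is a form of low-degree multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022), applied to second moments (see also Jung et al., 2021). The linear decoding of signs in Section 6 comes from one-bit compressed sensing (Plan & Vershynin, 2013).

## 3. Joint sparsity with unknown features

We first formulate the problem with exact labels, and then describe a setting that covers annotation. We end the section with the projected gradient method.

### 3.1. Formulation

Inputs are vectors $x\in R^d$ with $\|x\|\le1$. There are $s$ unknown features

$$h_a(x)=\max(0,t_a(x)),\qquad t_a(x)=v_a\cdot x,\qquad \|v_a\|\le1. \tag{1}$$

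Offsets can be included through a constant coordinate of $x$. The labels of the $m\ge2$ tasks form the vector $y=W^\top h(x)$, where $W$ is an unknown $s\times m$ matrix such that

$$\|W\|_{1,\infty}\le1,\qquad \tfrac1m WW^\top\succeq B^{-2}I. \tag{2}$$

After scaling, every matrix with linearly independent rows satisfies (2) for some $B\ge1$. We write $\bar y=y/\sqrt m$, so that $\|\bar y\|\le1$.

Norms without subscripts are Euclidean, also for matrices and tensors. Running times count arithmetic operations on reals, and an $m\times m$ eigendecomposition counts as $\mathrm{poly}(m)$ operations.

In each round of the online problem the learner receives $x$, predicts a vector $p$, and then sees $y$. The round is a *mistake* if $\|p-\bar y\|>\epsilon$.

**Theorem 1** *There is a deterministic algorithm that, given $B$ and $\epsilon\in(0,1)$, makes*

$$O\big((sd+m^2)\log(mB/\epsilon)\big)$$

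*mistakes for every network satisfying (1) and (2) and every sequence of inputs. Each round takes $\mathrm{poly}(d,m,\log(B/\epsilon))$ time.*

A distribution-free guarantee follows at once. On $n$ independent examples, the predictor from a uniformly random round makes a mistake on a fresh example with probability at most the mistake bound divided by $n$. Appendix A extends the theorem to networks of logarithmic depth in which every unit feeds the tasks.

### 3.2. An Application: Multi-label Annotation

In annotation the labels are binary and may be noisy. We therefore let $(x,y)$ have an arbitrary joint distribution with $y\in[-1,1]^m$. We ask only that the features can be read linearly from the labels, up to a common normalization. Set $h_0=1$ and $\omega_0=1$.

Call the features *$(B,\delta)$-decodable* if there are vectors $\alpha_0,\dots,\alpha_s\in R^m$ of norm at most $B$, and numbers $\omega_1,\dots,\omega_s\ge0$ with $\sum_{a=0}^s\omega_a\le B$, such that

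$$\mathbf E\,(\alpha_a\cdot\bar y-\rho h_a)^2\le\delta^2\quad(0\le a\le s),\qquad \rho(x)=\Big(\sum_{a=0}^s\omega_ah_a(x)^2\Big)^{-1/2}. \tag{3}$$

None of these quantities is known to the learner. Section 6 verifies (3) for noisy regression, where $\rho=1$, and for random linear classifiers, where $\rho$ accounts for the scale lost in taking signs.

Each training example shows $x$ and two labels $(k,y_k)$ and $(l,y_l)$. The indices $k$ and $l$ are uniform, and are independent of each other and of $(x,y)$. This is one more label than in the formulation of Quattoni et al. Their captioned images, however, determine the labels of all tasks.

The learned representation takes values in

$$\Omega=\{Z\in R^{m\times m}: Z\succeq0,\ \mathrm{tr}\,Z\le1\}.$$

**Theorem 2** *From $n$ independent examples, the method of Section 3.3 computes a map $x\mapsto Z(x)\in\Omega$. Training and evaluation take $\mathrm{poly}(n,d,m)$ time. If the features are $(B,\delta)$-decodable, there is a function $\Lambda(x)\ge1/B$, depending on $Z$, such that*

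$$\Delta:=\max_{0\le a\le s}\mathbf E_x\big|\alpha_0^\top Z(x)\alpha_a-\Lambda(x)h_a(x)\big|$$

*satisfies*

$$\mathbf E\,\Delta\le16B^3\big(\delta+(m^2/n)^{1/4}\big)^{1/4}.$$

*If $\omega_1=\dots=\omega_s=0$, one can take $\Lambda=1$.*

Thus all hidden units become approximately linear functions of $Z(x)$, up to a common positive factor. Tasks built on these units, including new tasks, can then be learned by linear methods.

### 3.3. A Projected Gradient Method

The method fits $Z(x)$ to the matrix $M=\bar y\bar y^\top\in\Omega$. The two labels of the $i$-th example give the unbiased estimate

$$\hat M_i=\tfrac m2\,y_ky_l\,(e_ke_l^\top+e_le_k^\top),\qquad\|\hat M_i\|\le m.$$

Start from $Z^1=0$ and set $\eta=1/(16m\sqrt n)$. For $i=1,\dots,n$ define

$$Z^{i+1}(x)=\mathrm P_\Omega\Big(Z^i(x)+\eta\,\kappa_i(x_i,x)\,\big(\hat M_i-Z^i(x_i)\big)\Big), \tag{4}$$

$$\kappa_i(x,x')=(1+x\cdot x')^2\,\big(1+\langle Z^i(x),Z^i(x')\rangle\big). \tag{5}$$

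The output is $Z=Z^i$ for a uniformly random $i\in\{1,\dots,n\}$. Note that the kernel (5) changes with the current predictor.

The Euclidean projection $\mathrm P_\Omega$ diagonalizes its argument and projects the eigenvalues onto the non-negative part of the $l_1$ ball (Duchi et al., 2008). To evaluate $Z$ at a new point, we replay (4) using the stored points $x_i$ and matrices $\hat M_i$ and $Z^i(x_i)$. This gives the running time in Theorem 2. The error bound is proved in Section 5.

## 4. Efficient Prediction from Exact Labels

In this section we show that the label vector nearly solves a semidefinite program. We then learn both the constraints and the objective of that program.

### 4.1. Characterization of the solution

Let $G=W/\sqrt m$ and $\alpha_a=G^\top(GG^\top)^{-1}e_a$ for $1\le a\le s$. Let $P_\perp$ be the orthogonal projector onto the kernel of $G$. Since $\bar y=G^\top h$, condition (2) gives

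$$\alpha_a\cdot\bar y=h_a,\qquad\|\alpha_a\|\le B,\qquad P_\perp\bar y=0. \tag{6}$$

For a vector $p$ and a symmetric matrix $Z$, let $\psi_x(p,Z)=(Z,\,px^\top)$, viewed as a single vector. The *lift* of an example is $\psi_x(\bar y,\bar y\bar y^\top)$. It has squared norm at most 2. Define

$$Q_a=(\alpha_a\alpha_a^\top,\,-\alpha_av_a^\top),\qquad Q_\perp=(P_\perp,0).$$

By (6) and the identity $h_a(h_a-t_a)=0$, every lift is orthogonal to every $Q_a$ and to $Q_\perp$.

Set $\theta=\epsilon/(12m)$ and $\lambda=\theta^4/(4mB^4)$. Given stored lifts $\psi_1,\dots,\psi_T$, let $A=\lambda I+\sum_i\psi_i\psi_i^\top$. For an input $x$ and a vector $c\in R^m$, consider the convex program

$$\begin{aligned}
\mathbf S(x,c):\quad\max_{p,Z}\quad&c\cdot p&&(7)\\
\text{s.t.}\quad&Z\succeq pp^\top,\quad\mathrm{tr}\,Z\le1&&(8)\\
&\psi_x(p,Z)^\top A^{-1}\psi_x(p,Z)\le1.&&(9)
\end{aligned}$$

The program involves no unknown parameters of the network. We analyze it in three lemmas.

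**Lemma 1** *If real numbers $u$, $t$ and $\xi\ge0$ satisfy $u(u-t)\le\xi^2$, then $u\le\max(0,t)+\xi$.*

Proof: Otherwise both $u$ and $u-t$ exceed $\xi$. □

**Lemma 2** *Every feasible point of $\mathbf S(x,c)$ satisfies $\alpha_a\cdot p\le h_a(x)+\theta$ for all $a$, and*

$$\|\bar y-p\|\le\sum_a|h_a(x)-\alpha_a\cdot p|+\theta. \tag{10}$$

Proof: Let $Q$ be one of the $Q_a$ or $Q_\perp$. It is orthogonal to the stored lifts, so $Q^\top AQ=\lambda\|Q\|^2$. Also $\|Q\|^2\le\max(2B^4,m)$. By (9) and the Cauchy–Schwarz inequality,

$$|\langle Q,\psi_x(p,Z)\rangle|\le\sqrt\lambda\,\|Q\|\le\theta^2. \tag{11}$$

Write $p_a=\alpha_a\cdot p$. Using $Z\succeq pp^\top$ and (11) for $Q_a$, we get

$$p_a(p_a-t_a)\le\alpha_a^\top Z\alpha_a-t_ap_a\le\theta^2.$$

Lemma 1 gives the first claim. In the same way $\|P_\perp p\|^2\le\langle P_\perp,Z\rangle\le\theta^2$. Finally,

$$\bar y-p=\sum_a(h_a-p_a)G^\top e_a-P_\perp p,$$

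and each row of $G$ has norm at most 1. This proves (10). □

Lemma 2 says that no feasible prediction overestimates a hidden unit by more than $\theta$, whichever examples have been stored. The next lemma shows that one objective therefore works for all inputs.

**Lemma 3** *There is a vector $c^*$, depending only on the network, with $\|c^*\|\le R:=mB$, such that for every $x$ and every feasible $(p,Z)$,*

$$c^*\cdot(\bar y-p)\ge\|\bar y-p\|-\epsilon/4. \tag{12}$$

Proof: Take $c^*=\sum_a\alpha_a$, and recall that $s\le m$. Since $h_a-p_a\ge-\theta$, we have $h_a-p_a\ge|h_a-p_a|-2\theta$. Summing over $a$ and using (10) gives

$$c^*\cdot(\bar y-p)\ge\|\bar y-p\|-(2s+1)\theta.$$

It remains to note that $(2s+1)\theta\le3m\theta=\epsilon/4$. □

### 4.2. An efficient online algorithm

We use two standard facts about the ellipsoid method (Grötschel et al., 1988).

- If an ellipsoid in $R^m$ is cut through its center, either half lies in an explicit ellipsoid whose volume is at most $e^{-1/(2m+2)}$ times the original. The new center lies in the old ellipsoid, and the longest axis at most doubles.
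- Suppose that a convex set has a polynomial-time separation oracle, contains a ball of radius $r$, and lies in a known ball of radius 2. Then a feasible point that maximizes a linear function $c$ to within $\xi$ can be found in time polynomial in the dimension and in $\log((2+\|c\|)/(r\xi))$.

The algorithm maintains the matrix $A$, initially $\lambda I$. It also maintains an ellipsoid in $R^m$, initially the ball of radius $R+1$ around the origin. Let $c$ denote its current center. On input $x$:

1. Find a feasible point $(p,Z)$ of $\mathbf S(x,c)$ whose value is within $\epsilon/4$ of the optimum. Predict $p$.
2. If this is a mistake and the lift $\psi$ of the example has $\psi^\top A^{-1}\psi>1$, store $\psi$.
3. If this is a mistake and $\psi^\top A^{-1}\psi\le1$, cut the ellipsoid, keeping the half $\{c':(c'-c)\cdot(\bar y-p)\ge0\}$.

Proof of Theorem 1: We first count the stored lifts. Every $\bar y$ lies in the $s$-dimensional row space of $G$, so all lifts lie in a subspace of dimension $N=s^2+sd$. Storing $\psi$ multiplies $\det A$ by $1+\psi^\top A^{-1}\psi>2$. After $T$ such steps, $A-\lambda I$ has rank at most $N$ and trace at most $2T$. The inequality of arithmetic and geometric means gives

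$$2^T\le\det(A/\lambda)\le\Big(1+\frac{2T}{N\lambda}\Big)^N.$$

Hence $T=O(N\log(1/\lambda))$.

We next count the cuts. In step 3 the pair $(\bar y,\bar y\bar y^\top)$ is feasible, so $c\cdot(\bar y-p)\le\epsilon/4$. On the other hand, if $\|c'-c^*\|\le1/4$, then (12) and $\|\bar y-p\|>\epsilon$ give

$$c'\cdot(\bar y-p)\ge\tfrac34\|\bar y-p\|-\epsilon/4>\epsilon/2.$$

Thus the ellipsoid always contains the ball of radius $1/4$ around $c^*$. Comparing volumes, there are at most $2m(m+1)\ln(4R+4)$ cuts. The total number of mistakes is

$$O\big((s^2+sd)\log(1/\lambda)+m^2\log(2R)\big), \tag{13}$$

which is the claimed bound.

For the running time, let $r=\sqrt\lambda/(8m)$. The feasible set contains the ball of radius $r$ around $(0,2rI)$ and lies in the ball of radius 2 around the origin. Its constraints can be separated by linear algebra. The bound on the number of cuts shows that $\log(2+\|c\|)$ is polynomial in $m$ and $\log R$. Step 1 therefore takes polynomial time, as do the updates. □

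The term $sd$ cannot be avoided, even with unlimited computation. Let $m=s\le d/2$ and $W=I/s$, so that (2) holds with $B=s^{3/2}$. For bit vectors $\sigma_b\in\{0,1\}^{d-s}$, set $v_b=(e_b-\mathbf 1,\sigma_b)/\sqrt d$. On the input $(e_a,e_j)/\sqrt2$, every unit $b\ne a$ vanishes and $h_a=\sigma_{a,j}/\sqrt{2d}$. Each of these $s(d-s)$ inputs reveals a separate bit, and the two possible values of $\bar y$ are at distance $1/(B\sqrt{2d})$. For $\epsilon\le1/(3B\sqrt d)$, an adversary can therefore force a deterministic learner to make a mistake on all of them.

## 5. Analysis of the Projected Gradient Method

In this section we prove Theorem 2. We first show that the method reaches an approximately stationary predictor. We then show that every such predictor contains the hidden units.

Let $\Phi(x)=(1,x)\otimes(1,x)\otimes(1,Z(x))$ be the feature map of the kernel (5), and define

$$\Gamma(Z)=\mathbf E\big[(M-Z(x))\otimes\Phi(x)\big].$$

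**Lemma 4** *The output satisfies $\mathbf E\|\Gamma(Z)\|^2\le16m/\sqrt n$.*

Proof: Let $\Psi_i=\mathbf E_{x,y}\|M-Z^i(x)\|^2$, so that $\Psi_1\le1$. Let $\hat\Gamma_i=(\hat M_i-Z^i(x_i))\otimes\Phi_i(x_i)$, where $\Phi_i$ is built from $Z^i$. Given the earlier examples, $\hat\Gamma_i$ has mean $\Gamma(Z^i)$.

Since $M\in\Omega$, the projection in (4) does not increase the distance to $M$. Also $|\kappa_i|\le8$ and $\|\hat M_i-Z^i(x_i)\|\le2m$. Expanding the square gives

$$\Psi_{i+1}\le\Psi_i-2\eta\langle\Gamma(Z^i),\hat\Gamma_i\rangle+256\,\eta^2m^2.$$

Taking expectations and summing over $i$,

$$\frac1n\sum_{i=1}^n\mathbf E\|\Gamma(Z^i)\|^2\le\frac1{2\eta n}+128\,\eta m^2=\frac{16m}{\sqrt n}.\qquad\square$$

Now fix a map $Z$ with values in $\Omega$. In the next three lemmas, expectations are over $(x,y)$ only. For $0\le a,b\le s$ write

$$z_{ab}=\alpha_a^\top Z(x)\alpha_b,\qquad z^*_{ab}=\rho^2h_ah_b,\qquad\beta=B^4\|\Gamma(Z)\|+2B^3\delta.$$

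The matrix $(z_{ab})$ is positive semidefinite and has entries of absolute value at most $B^2$. Moreover $1/B\le\rho^2\le1$. We call $\phi$ a *test* if it has the form $t_a^j$ or $t_a^jz_{bc}$ with $j\in\{0,1,2\}$.

**Lemma 5** *For all $a,b$ and every test $\phi$, we have $|\mathbf E[(z_{ab}-z^*_{ab})\phi]|\le\beta$.*

Proof: Every test satisfies $|\phi|\le B^2$ and can be written as $\phi=\langle u,\Phi\rangle$ with $\|u\|\le B^2$. Let $\mu_{ab}=(\alpha_a\cdot\bar y)(\alpha_b\cdot\bar y)$. Then

$$|\mathbf E[(\mu_{ab}-z_{ab})\phi]|=|\langle\Gamma(Z),\alpha_a\alpha_b^\top\otimes u\rangle|\le B^4\|\Gamma(Z)\|.$$

Since $|\alpha_a\cdot\bar y|\le B$ and $|\rho h_b|\le1$, condition (3) gives $\mathbf E|\mu_{ab}-z^*_{ab}|\le(B+1)\delta\le2B\delta$. Replacing $\mu_{ab}$ by $z^*_{ab}$ thus costs at most $2B^3\delta$. □

The next lemma is the counterpart of Lemmas 2 and 3.

**Lemma 6** *Suppose $\beta\le1$. For $a\ge1$, let $r_a=z_{aa}-t_az_{0a}$. Then $\mathbf E\,r_a^2\le4\beta$ and*

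$$\mathbf E|z_{0a}-z_{00}h_a|\le5B^2\beta^{1/4}.$$

Proof: The identity $h_a(h_a-t_a)=0$ gives $z^*_{aa}=t_az^*_{0a}$. Hence

$$r_a^2=(z_{aa}-z^*_{aa})(z_{aa}-t_az_{0a})-(z_{0a}-z^*_{0a})(t_az_{aa}-t_a^2z_{0a}).$$

Four applications of Lemma 5 give $\mathbf E\,r_a^2\le4\beta$.

Let $F=z_{0a}-z_{00}h_a$. Positive semidefiniteness gives $z_{0a}^2\le z_{00}z_{aa}$, and so

$$z_{0a}(z_{0a}-z_{00}t_a)\le z_{00}r_a\le B^2|r_a|.$$

Since $\max(0,z_{00}t_a)=z_{00}h_a$, Lemma 1 shows that $F\le B|r_a|^{1/2}$. By Jensen's inequality, the positive part of $F$ satisfies $\mathbf E\,F_+\le B(4\beta)^{1/4}$.

It remains to bound the negative part. We have

$$\rho^2F=z^*_{00}z_{0a}-z^*_{0a}z_{00}=(z^*_{00}-z_{00})z_{0a}-(z^*_{0a}-z_{0a})z_{00}.$$

Lemma 5 gives $|\mathbf E\,\rho^2F|\le2\beta$. Using $|F|=2F_+-F$ and $1/B\le\rho^2\le1$, we conclude that

$$\mathbf E|F|\le B\,\mathbf E\,\rho^2|F|\le B\big(2B(4\beta)^{1/4}+2\beta\big)\le5B^2\beta^{1/4}.\qquad\square$$

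Lemma 6 recovers the units up to the factor $z_{00}$. A last lemma shows that this factor is rarely small.

**Lemma 7** *Suppose $\beta\le1$. There is a function $\Lambda$ with $1/B\le\Lambda\le B^2$ and $\mathbf E|\Lambda-z_{00}|\le6\sqrt\beta$. If $\omega_1=\dots=\omega_s=0$, one can take $\Lambda=1$.*

Proof: Let $S=\sum_{a=0}^s\omega_a\in[1,B]$ and $q=\sum_{a=0}^s\omega_az_{aa}-1$. By the definition of $\rho$, we also have $q=\sum_a\omega_a(z_{aa}-z^*_{aa})$. Multiplying the two expressions and applying Lemma 5 gives

$$\mathbf E\,q^2\le S(S+1)\beta\le2S^2\beta.$$

If $S=1$, then $q=z_{00}-1$, which proves the second claim.

In general, for $a\ge1$,

$$z_{aa}=t_az_{0a}+r_a\le\tfrac12(z_{00}+z_{aa})+|r_a|,$$

so $z_{aa}\le z_{00}+2|r_a|$. It follows that $1+q\le Sz_{00}+2\sum_{a\ge1}\omega_a|r_a|$. Taking $\Lambda=\max(z_{00},1/S)$, we obtain

$$\mathbf E|\Lambda-z_{00}|\le\frac1S\,\mathbf E\Big[|q|+2\sum_{a\ge1}\omega_a|r_a|\Big]\le\sqrt{2\beta}+4\sqrt\beta.\qquad\square$$

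Proof of Theorem 2: If $\beta\le1$, Lemmas 6 and 7 give $\Delta\le11B^2\beta^{1/4}$. If $\beta>1$, the same bound holds with $\Lambda=1$, because then $\Delta\le2B^2$. By Lemma 4,

$$\mathbf E\,\beta\le4B^4\big(\delta+(m^2/n)^{1/4}\big).$$

Jensen's inequality and $11\sqrt2\le16$ complete the proof. □

If every example shows all of its labels, we can use $M$ itself in place of $\hat M_i$. The same proof then applies with $m$ replaced by 1 in the step size and in the error bound.

## 6. Regression and Annotation Tasks

We now verify decodability in two models and turn the representation into predictors. The input distribution is arbitrary in both.

After computing $Z$, we fit a linear function $\langle U,Z(x)\rangle$ for each task, using $n'$ fresh examples of that task. We use the standard guarantee for averaged projected stochastic subgradient descent (Shalev-Shwartz & Ben-David, 2014, Chapter 14). For a convex loss with subgradients of norm at most $L_0$ on the ball of radius $R_0$, its expected risk is within $L_0R_0/\sqrt{n'}$ of the best risk in that ball.

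### 6.1. Noisy regression

**Corollary 1** *Let $W$ satisfy (2). Suppose that $y\in[-1,1]^m$ has conditional mean $W^\top h(x)$, and that its coordinates are uncorrelated given $x$. Let $m$, $n/m^2$ and $n'$ exceed a suitable polynomial in $B/\epsilon$. Then any task with labels in $[-1,1]$ and conditional mean $w\cdot h(x)$, where $\|w\|_1\le1$, is learned with*

$$\mathbf E\big(\langle U,Z(x)\rangle-w\cdot h(x)\big)^2\le\epsilon.$$

*This includes the $m$ given tasks. If $y$ is noiseless, the condition on $m$ is not needed.*

Proof: For the vectors in (6), the assumption on the noise gives $\mathbf E(\alpha_a\cdot\bar y-h_a)^2\le B^2/m$. This quantity is zero if there is no noise.

Add $m$ artificial tasks whose label is always 1. Their examples are simulated by replacing each observed task, independently with probability $1/2$, by a random artificial one. Pad each $\alpha_a$ with zeros and multiply it by $\sqrt2$. Let $\alpha_0$ equal $\sqrt{2/m}$ on the artificial tasks and zero elsewhere. The features are now $(\sqrt2B,B/\sqrt m)$-decodable with $\rho=1$.

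The matrix $U^*=\alpha_0(\sum_aw_a\alpha_a)^\top$ has norm at most $2B^2$. The difference $\langle U^*,Z\rangle-w\cdot h$ is at most $3B^2$ in absolute value, and its mean absolute value is at most $\Delta$. Minimizing the squared loss over the ball of radius $2B^2$ therefore gives error at most

$$3B^2\,\mathbf E\Delta+O(B^4/\sqrt{n'}).$$

The claim follows from Theorem 2. □

### 6.2. Binary annotation

In this subsection $h=(h_0,\dots,h_s)$ includes the constant feature. Fix unknown scales $\tau_0,\dots,\tau_s\in[1/L,1]$. A *Gaussian task* has label $\mathrm{sign}(w\cdot h(x))$, where the $w_a\sim N(0,\tau_a^2)$ are independent. The features and the input distribution are fixed before these weights are drawn.

**Corollary 2** *Suppose that an unknown set of at least $m/L$ tasks consists of independent Gaussian tasks. The other labels may be arbitrary. Let $m$, $n/m^2$ and $n'$ exceed a suitable polynomial in $s$, $L$ and $1/\epsilon$. Then each Gaussian task is learned with expected classification error at most $\epsilon$.*

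*If the polynomial also depends on $C/\gamma$, then any task $\mathrm{sign}(w\cdot h)$ with $\|w\|_1\le C$ is learned with expected error at most $\epsilon+\Pr(|w\cdot h|<\gamma)$.*

Proof: Let $m'$ be the number of Gaussian tasks. Write the weights of such a task $k$ as $\tau_ag_{k,a}$, where $g_k$ is standard normal. Let $u(x)$ be the unit vector proportional to $(\tau_ah_a(x))_a$. Then $y_k=\mathrm{sign}(g_k\cdot u)$, and rotational invariance gives

$$\mathbf E_{g_k}[g_ky_k]=\sqrt{2/\pi}\;u(x).$$

Set $\omega_a=\tau_a^2/\tau_0^2$, so that $\rho h_a=(\tau_0/\tau_a)u_a$. Define

$$(\alpha_a)_k=\sqrt{\frac\pi2}\;\frac{\tau_0}{\tau_a}\,\frac{\sqrt m}{m'}\;g_{k,a}$$

on the Gaussian tasks, and zero elsewhere. For each $x$, the variable $\alpha_a\cdot\bar y$ has mean $\rho h_a$ and variance at most $2L^3/m$ over the draw of the tasks. Also $\mathbf E\|\alpha_a\|^2\le2L^3$.

Put $B=16(s+1)L^3/\epsilon$. By Markov's inequality and a union bound over $2(s+1)$ events, the features are $(B,\sqrt{B/m})$-decodable except with probability $\epsilon/4$. Condition on a draw of the tasks for which they are.

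For $\|w\|_1\le C$, let $U^*=(B/\gamma)\,\alpha_0(\sum_aw_a\alpha_a)^\top$. Its norm is at most $CB^3/\gamma$. The score $\langle U^*,Z\rangle$ differs from $(B\Lambda/\gamma)\,w\cdot h$ by at most $BC\Delta/\gamma$ in mean absolute value. Since $B\Lambda\ge1$, the latter score has hinge loss zero when $|w\cdot h|\ge\gamma$, and hinge loss at most 1 otherwise. Minimizing the hinge loss over the ball of radius $CB^3/\gamma$ therefore gives expected classification error at most

$$\Pr(|w\cdot h|<\gamma)+\frac{BC}\gamma\,\mathbf E\Delta+\frac{CB^3}{\gamma\sqrt{n'}}.$$

By Theorem 2, polynomial values of $m$, $n/m^2$ and $n'$ make the last two terms sum to at most $\epsilon/4$. This proves the second claim.

For a Gaussian task, take $C=4(s+1)/\epsilon$ and $\gamma=\epsilon/(4L)$. Markov's inequality gives $\Pr(\|w\|_1>C)\le\epsilon/4$. For every $x$, the normal variable $w\cdot h(x)$ has variance at least $\tau_0^2\ge L^{-2}$, so $\Pr(|w\cdot h|<\gamma)\le\gamma L=\epsilon/4$. The four contributions sum to at most $\epsilon$. □

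The generator of Quattoni et al. also sets a random subset of each task's weights to zero. About a $2/s$ fraction of its tasks keep all of their weights, and these can serve as the Gaussian tasks of Corollary 2. If every task has a Gaussian intercept, the last paragraph of the proof covers the remaining tasks as well.

## 7. Conclusion

We have shown that diverse tasks make a shared layer of ReLU features learnable in polynomial time, whatever the input distribution. A task that is cryptographically hard to learn alone becomes tractable when it is observed together with enough other tasks on the same features. The rank condition behind the statistical benefit of multi-task learning thus gives a computational benefit as well.

The results have three limitations. Our predictors are not themselves two-layer networks, and they do not recover the hidden weights. The polynomials in Section 6 have high degree, and we have not tested the methods experimentally. Finally, we need two labels per example in order to estimate products of labels. Whether one label per example suffices for polynomial-time learning remains open.

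## A. Appendix: Deeper Networks

Suppose that the $s$ units are arranged in $D$ layers, with $h_a=\max(0,t_a)$ and

$$t_a=v_a\cdot x+\sum_bu_{ab}h_b,\qquad\|v_a\|+\sum_b|u_{ab}|\le1,$$

where $b$ ranges over the units of earlier layers. Then $|t_a|\le1$ for all $a$. The matrix $W$ has a row for every unit and satisfies (2).

**Theorem 3** *Given $D$, Theorem 1 holds for these networks with $\log(mB/\epsilon)$ replaced by $4^D\log(mB/\epsilon)$ in the mistake bound, and with running time also polynomial in $4^D$.*

Proof: We run the algorithm of Section 4.2 with new values of $\theta$ and $R$. Set

$$\eta_D=\frac\epsilon{24m},\qquad\eta_{j-1}=\frac{\eta_j^4}{15mB},\qquad\theta=\eta_1^2.$$

Every lift is now orthogonal to

$$Q_a=\Big(\alpha_a\big(\alpha_a-\textstyle\sum_bu_{ab}\alpha_b\big)^\top,\ -\alpha_av_a^\top\Big),$$

and $\|Q_a\|^2\le4B^4$. Hence (10) and (11) still hold. It remains to establish (12).

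Fix $x$ and a feasible pair $(p,Z)$. Since $Z\succeq pp^\top$, there is a random vector $Y$ with mean $p$ and second moment $Z$. Put $H_a=\alpha_a\cdot Y$ and $d_a=h_a-\mathbf EH_a=\alpha_a\cdot(\bar y-p)$. Let $\mathcal E_j$ be the sum of $(\mathbf E(H_a-h_a)^2)^{1/2}$ over the units in the first $j$ layers, with $\mathcal E_0=0$.

Consider a unit $a$ in layer $j$. By (11), the bound $\mathbf EH_a^2\le B^2$ and the Cauchy–Schwarz inequality,

$$\mathbf E[H_a(H_a-t_a)]\le\xi:=\theta^2+B\mathcal E_{j-1}.$$

Jensen's inequality and Lemma 1 give $d_a\ge-\sqrt\xi$. Since $t_a-2h_a=-|t_a|$ and $h_a^2=|t_a|h_a$,

$$\mathbf E(H_a-h_a)^2=\mathbf E[H_a(H_a-t_a)]+|t_a|d_a\le\xi+\sqrt\xi+d_a.$$

We now use $\sqrt z\le\eta_j+z/\eta_j$ for $z\ge0$, together with $\sqrt\xi\le\eta_j^2+\xi/\eta_j^2$. This gives

$$\big(\mathbf E(H_a-h_a)^2\big)^{1/2}\le2\eta_j+d_a/\eta_j+2\xi/\eta_j^3.$$

Summing over layer $j$ and using $\theta\le\eta_j^2$, we obtain

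$$\mathcal E_j\le4m\eta_j+\eta_j^{-1}\sum_{a\text{ in layer }j}d_a+3mB\eta_j^{-3}\mathcal E_{j-1}.$$

Define $c_0=0$ and

$$c_j=\eta_j^{-1}\sum_{a\text{ in layer }j}\alpha_a+3mB\eta_j^{-3}c_{j-1}.$$

These vectors do not depend on $x$, $p$ or $Z$. By induction and the choice of $\eta_{j-1}$, we have $\mathcal E_j\le5m\eta_j+c_j\cdot(\bar y-p)$. Since $\sum_a|d_a|\le\mathcal E_D$, inequality (10) gives

$$\|\bar y-p\|\le\mathcal E_D+\theta\le c_D\cdot(\bar y-p)+\epsilon/4.$$

This is (12) with $c^*=c_D$. The recursion shows that $\|c_D\|\le R:=\prod_{j=1}^D4mB\eta_j^{-3}$. Both $\log(1/\theta)$ and $\log R$ are $O(4^D\log(mB/\epsilon))$. The theorem now follows from (13) and the running time argument of Section 4.2. □
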